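# A Short Completeness Proof for Reasoning about Uncertainty in Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Lee's theorem that the logic of expected distance is sound and weakly complete for probability spaces with a 1-bounded pseudometric. One cancellation identity gives soundness. The same identity shows that a model can be built by adding weight to one point at a time. Apart from the underlying logic of linear inequalities, the proof is self-contained. It uses neither Möbius inversion nor a representation theorem for belief functions.

## 1 Introduction

Logics with linear inequalities have complete axiomatizations for probability and belief (Fagin, Halpern, & Megiddo 1990) and for expectation (Halpern & Pucella 2002). Lee (2006) introduced such a logic for the expected distance from a random point to a set. His main result, Theorem 15 of that paper, is that five axioms for expected distance are sound and weakly complete.

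Lee obtains soundness from an alternating min-max identity. For completeness he must realize a set function satisfying the axioms as an expected distance. This takes three stages. First, he quotes the theorem that such a function has a nonnegative Möbius inverse (Shafer 1976). Second, he spreads the resulting masses over a space with two families of points and examines the triangle inequality by cases. Third, he computes the expected distances in that space.

Earlier work can shorten the second stage. Fagin and Halpern (1991) realize a belief function as an inner measure on a disjoint union of sets of truth assignments, and such a partition is the same thing as a pseudometric with values 0 and 1. This is the shortest route we know from published results, and we use their space. But the route still starts from the nonnegative Möbius inverse, which is where the axioms do their work. Its existence is the finite case of a theorem of Choquet (1953). The usual proof establishes an inversion formula and compares it with the inclusion-exclusion inequalities (e.g. see Shafer 1976, and Machida 2011 for lattices).

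In this paper, the first and third stages are replaced by one induction that reuses the soundness identity. We start with the zero measure and correct the expected distances of sets one at a time, larger sets first. The measure built so far satisfies the relevant inclusion-exclusion axiom with equality, while the target function satisfies it as an inequality. So every correction adds a nonnegative weight.

The whole argument consists of Lemma 1, Theorem 2 and Lemma 3. Section 4.4 treats variants of the semantics and is not needed for it.

## 2 Expected distance

A 1-bounded pseudometric on $\Omega$ is a symmetric function $d:\Omega\times\Omega\to[0,1]$ that vanishes on the diagonal and satisfies the triangle inequality. As in (Lee 2006), distinct points may have distance zero and all subsets of $\Omega$ are measurable.

**Definition 1.** *Let $d$ be a 1-bounded pseudometric and $P$ a finite nonnegative measure on $\Omega$. For $U\subseteq\Omega$, put*

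$$ed(U)=\int_\Omega d(x,U)\,dP(x),$$

*where $d(x,U)=\inf_{y\in U}d(x,y)$ for nonempty $U$, and $d(x,\emptyset)=1$.*

Thus $ed(\Omega)=0$ and $ed(\emptyset)=P(\Omega)$. The logic uses only probability measures, and other total weights occur only while a model is being built. Lee writes a minimum in place of the infimum. The two agree whenever the minimum exists, and in particular on the finite models of Section 4.3.

## 3 Inclusion-exclusion principle

For a set function $g$ and a finite nonempty family of sets $(U_i)_{i\in J}$, write

$$S\big(g;(U_i)\big)=\sum_{\emptyset\ne I\subseteq J}(-1)^{|I|+1}\,g\Big(\bigcup_{i\in I}U_i\Big).$$

The next lemma is the classical maximum-minimums identity in integrated form. It is proved by the standard device of pairing terms of opposite sign (e.g. see Benjamin & Quinn 2008).

**Lemma 1.** *In the setting of Definition 1,*

$$S\big(ed;(U_i)\big)=\int_\Omega\max_i d(x,U_i)\,dP(x).$$

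*Proof.* Fix $x$, and choose $j$ with $d(x,U_j)$ largest. The distance to a finite union is the least of the distances to its members. So for nonempty $I$ with $j\notin I$, the terms of $S(d(x,\cdot);(U_i))$ indexed by $I$ and $I\cup\{j\}$ cancel. Only $d(x,U_j)$ remains. Now integrate over $x$. □

## 4 Axiomatizing expected distance

### 4.1 Syntax and semantics

We recall Lee's language $\mathcal L^{ED}$.

**Definition 2.** *Propositional formulas are built from primitive propositions and the constants true and false by Boolean connectives. A formula of $\mathcal L^{ED}$ is a Boolean combination of inequalities*

$$a_1ED(\varphi_1)+\cdots+a_nED(\varphi_n)\ge\alpha,$$

*with propositional formulas $\varphi_i$ and real numbers $a_i,\alpha$.*

A *structure* $M=(\Omega,P,d,\pi)$ consists of a probability measure $P$ and a 1-bounded pseudometric $d$ on $\Omega$, together with a truth assignment $\pi(x)$ for each $x\in\Omega$. Let $\varphi^M$ be the set of points at which $\varphi$ is true. We write $M\models f$ if $f$ holds when each $ED(\varphi)$ is given the value $ed(\varphi^M)$. We write $\Gamma\models f$ if every structure satisfying $\Gamma$ satisfies $f$.

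### 4.2 Axioms of $\mathcal L^{ED}$

The system $Axiom_{ED}$ is built on $Axiom_L$, the logic of linear inequalities, which includes propositional reasoning and modus ponens. Like Lee, we take this base as given, in the following form.

> **(L)** Regard distinct expressions $ED(\varphi)$ as distinct real variables. A formula is provable in $Axiom_L$ if and only if it holds for all real values of these variables.

One may adopt all these valid formulas as axioms, as Halpern and Pucella (2002) do, or use the calculus of Fagin, Halpern, and Megiddo (1990). The remaining axioms are as follows.

1. (true) $ED(true)=0$.
2. (false) $ED(false)=1$.
3. (nonnegative) $ED(\varphi)\ge0$.
4. (inclusion-exclusion) $ED(\bigwedge_{i=1}^n\varphi_i)\ge\sum_{\emptyset\ne I\subseteq\{1,\dots,n\}}(-1)^{|I|+1}ED(\bigvee_{i\in I}\varphi_i)$.
5. (substitution) $ED(\varphi)=ED(\psi)$ for propositionally equivalent $\varphi,\psi$.

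We write $\vdash$ for derivability in $Axiom_{ED}$.

### 4.3 Soundness and Completeness

**Theorem 2 (Lee 2006, Theorem 15).** *$Axiom_{ED}$ is sound and weakly complete for the structures of Section 4.1. That is, for every finite set $\Gamma$ of formulas and every formula $f$,*

$$\Gamma\vdash f\quad\text{if and only if}\quad\Gamma\models f.$$

*Finite structures suffice for completeness.*

*Proof.* Axioms 1, 2, 3 and 5 hold in every structure by definition. Axiom 4 follows from Lemma 1, since $\max_i d(x,U_i)\le d(x,\bigcap_iU_i)$. Together with (L), this gives soundness.

For completeness, replace $f$ by $\bigwedge\Gamma\Rightarrow f$. It is then enough to derive a formula $f$ that holds in all finite structures. Let $W$ be the finite set of truth assignments to the primitive propositions in $f$. For a propositional formula $\psi$ in these letters, let $[\psi]\subseteq W$ be the set of assignments satisfying it. For each $A\subseteq W$, fix $\varphi_A$ with $[\varphi_A]=A$.

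Take axioms 1 and 2, axiom 3 for each $\varphi_A$, and axiom 4 for each list of distinct $\varphi_A$'s. For every $ED(\psi)$ occurring in these formulas or in $f$, add the instance $ED(\psi)=ED(\varphi_{[\psi]})$ of axiom 5. Let $h$ be the conjunction of these finitely many axioms.

Give the variables any real values that satisfy $h$, and let $e(A)$ be the value of $ED(\varphi_A)$. Each $ED(\psi)$ in $h$ or $f$ then has the value $e([\psi])$, so $e$ satisfies the hypotheses of Lemma 3 below. That lemma gives a finite structure $M$ with $ed(\psi^M)=e([\psi])$, where letters not in $f$ are made false everywhere. Since $M\models f$, the given values satisfy $f$.

By (L) we have $\vdash h\Rightarrow f$. Since $\vdash h$, we conclude $\vdash f$. □

**Lemma 3.** *Let $W$ be a finite nonempty set. Suppose that $e:\mathcal PW\to[0,\infty)$ satisfies $e(W)=0$, $e(\emptyset)=1$ and*

$$e\Big(\bigcap_iA_i\Big)\ge S\big(e;(A_i)\big)\tag{1}$$

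*for every nonempty family of distinct sets $A_i\subseteq W$. Then there are a finite probability space $(\Omega,P)$, a 1-bounded pseudometric on $\Omega$, and a map $\pi:\Omega\to W$ such that $ed(\pi^{-1}B)=e(B)$ for all $B\subseteq W$.*

*Proof.* For each $C\subsetneq W$ take a separate copy of $W\setminus C$, and choose a point $x_C$ in it. Let $\Omega$ be the disjoint union of the copies, and let $\pi$ send each point to its original in $W$. Put distance 0 within a copy and 1 between copies. This is a pseudometric, since it comes from the discrete metric on the set of copies. We have

$$d(x_C,\pi^{-1}B)=\begin{cases}1&\text{if }B\subseteq C,\\0&\text{otherwise.}\end{cases}\tag{2}$$

Start with the zero measure, and write $E(B)$ for $ed(\pi^{-1}B)$ under the current measure. We always have $E(W)=0=e(W)$. Treat the sets $A\subsetneq W$ one at a time, larger sets first, by the rule

$$\text{put weight }\ e(A)-E(A)\ \text{ on }x_A.$$

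By (2), this makes $E(A)=e(A)$. It changes $E(B)$ only for $B\subseteq A$, so it disturbs no set treated earlier.

We must check that the weight is nonnegative. Just before $A$ is treated, the measure is nonnegative by induction, it is carried by points $x_C$ with $C\ne A$, and $E=e$ on all proper supersets of $A$.

If $A$ omits only one element of $W$, none of these $C$ contains $A$. Hence $E(A)=0\le e(A)$.

Otherwise $A$ is the intersection of the sets $A_w=A\cup\{w\}$, for $w\in W\setminus A$. A set $C\ne A$ contains $A$ exactly when it contains some $A_w$. So (2) gives $d(x,\pi^{-1}A)=\max_w d(x,\pi^{-1}A_w)$ at every point $x$ that carries weight. Using Lemma 1, then the agreement on proper supersets, and then (1), we get

$$E(A)=S\big(E;(A_w)\big)=S\big(e;(A_w)\big)\le e(A).$$

The process therefore ends with a nonnegative measure $P$ for which $E=e$. Its total weight is $E(\emptyset)=e(\emptyset)=1$. □

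### 4.4 Metrics and belief functions

Lee's definition of expected distance and his model construction use pseudometrics, but his description of the semantics says "metric". He also remarks that the base measure could be belief theoretic. We treat both readings.

A belief function is a map $Bel:\mathcal P\Omega\to[0,1]$ with $Bel(\emptyset)=0$, $Bel(\Omega)=1$ and

$$Bel\Big(\bigcup_iV_i\Big)\ge\sum_{I\ne\emptyset}(-1)^{|I|+1}Bel\Big(\bigcap_{i\in I}V_i\Big)$$

for finite families. The case of two disjoint sets shows that it is monotone. We use the usual Choquet expectation,

$$ed(U)=\int_0^1Bel(F_t(U))\,dt,\qquad F_t(U)=\{x:d(x,U)>t\}.\tag{3}$$

For a probability measure this agrees with Definition 1.

**Theorem 4.** *$Axiom_{ED}$ is also sound and weakly complete for each of the following classes.*

1. *Probability structures in which $d$ is a 1-bounded metric, with distance to a set defined as an infimum.*
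2. *Structures with a belief function in place of $P$ and with $ed$ given by (3). Here $d$ may range over 1-bounded pseudometrics, or over metrics as in part 1.*

*Proof.* For part 1, soundness is already proved. For completeness, we change only the space in Lemma 3. Let the $x_C$ be distinct even integers, and replace the copy of $W\setminus C$ by

$$\{x_C\}\cup\{x_C+1/j:j=1,2,\dots\}.$$

On this set let $\pi$ take exactly the values in $W\setminus C$, each infinitely often. Use the metric $\min(1,|x-y|)$. Then (2) holds, and the induction used nothing else about the space. The proof of Theorem 2 now applies with these structures in place of finite ones.

For part 2, completeness follows because probability measures are belief functions. For soundness, only axiom 4 needs an argument. We have $F_t(\bigcap_iU_i)\supseteq\bigcup_iF_t(U_i)$ and $\bigcap_{i\in I}F_t(U_i)=F_t(\bigcup_{i\in I}U_i)$. Therefore

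$$Bel\Big(F_t\big(\bigcap_iU_i\big)\Big)\ge\sum_{I\ne\emptyset}(-1)^{|I|+1}Bel\Big(F_t\big(\bigcup_{i\in I}U_i\big)\Big).$$

Integration over $t$ gives axiom 4. □

Two examples explain the restrictions in this theorem.

**Example 1.** *For a primitive proposition $Q$, the formula $ED(Q)=0\wedge ED(\neg Q)=0$ holds in a structure with two points at distance zero, so it is consistent. In any model, some point has distance zero from both $Q^M$ and its complement. If $d$ were a metric and both distances were attained, that point would belong to both sets. So completeness fails if one demands both a metric and attained minima.*

**Example 2.** *Take two points $a,b$ at distance 1, with the plausibility function that gives every nonempty set the value 1. Using it in (3) gives $ed(\{a\})=ed(\{b\})=ed(\emptyset)=1$ and $ed(\{a,b\})=0$. Axiom 4 would say that $1\ge2$. So Lee's remark about other base measures does not extend to Choquet expectation under plausibility functions.*

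## 5 Discussion

The simplification lies in the induction of Lemma 3. It finds the weights, proves them nonnegative and verifies the model together. The alternating sum is evaluated only once, in Lemma 1, which soundness needs anyway. The finite representation theorem is a consequence of the argument: by (2), Lemma 3 gives $e(B)=\sum_{B\subseteq C\subsetneq W}P(\{x_C\})$.

The ingredients are older. The reduction to finitely many linear inequalities follows Fagin, Halpern, and Megiddo (1990) and Lee (2006), and the disjoint copies are those of Fagin and Halpern (1991). The weights turn out to be the Möbius masses, and their recursion is the familiar one for the dividends of a game (Harsanyi 1963). Up to complementation, the sets $A\cup\{w\}$ are the test sets of Shafer (1976). Machida (2011, Theorem 2.4 and Corollary 2.5) uses the corresponding covering elements, and derives both directions of the finite Choquet theorem from one identity, which he proves with Möbius functions. Our contribution is to get the nonnegativity from the soundness identity, applied to the unfinished model.

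For $|W|=n$, the space in Lemma 3 has $n2^{n-1}$ points, against $n^22^{n-1}$ in Lee's Lemma 16. It also avoids a slip in the distance function printed there. In his notation, $d(x_{1,\emptyset},y_{2,1,\emptyset})=d(y_{2,1,\emptyset},y_{1,2,\emptyset})=0$ but $d(x_{1,\emptyset},y_{1,2,\emptyset})=1$, contrary to the triangle inequality. Lemma 3 shows that the statement of his lemma is correct for pseudometrics.
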